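# Close Pairs Determine the Minimax Rate of Gradient Learning under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient learning (GL) estimates the gradient of a regression function from pairs of nearby samples, and its robust variants are designed for non-Gaussian noise. We determine how accurately the gradient can be learned under a given noise law. For Hölder smoothness $1<\beta<2$, dimension $n\ge2$ and every known noise distribution, we identify the minimax risk up to a logarithmic factor in the sample size. No density, moment or shape condition is imposed. The answer is governed by an explicit two-point information of the noise. It can differ polynomially from the rates suggested by the Hellinger modulus and by the smoothed Fisher information. As an application, we obtain the complete rate curve for a lattice noise, under which a random design is polynomially more accurate than a regular grid.

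**Keywords:** gradient learning; minimax rate; non-Gaussian noise; pairwise loss; smoothed Fisher information

## 1. Introduction

A variable affects a smooth regression function exactly when the corresponding partial derivative is not identically zero. Gradient learning (GL), introduced by Mukherjee and Zhou [1], turns this fact into a selection method by fitting first-order Taylor expansions to pairs of nearby samples. Later work treated manifolds [2] and sparsity [3]. To cope with non-Gaussian noise, Feng et al. [4] used robust losses, and Liu et al. [5] used the tilted empirical risk. The bound in [5] concerns a population minimizer with bounded responses. Two questions behind this line of work remain. How accurately can the gradient be learned under a given noise law? Is the use of close pairs only a convenience, or do they carry information that would otherwise be lost?

Regression theory answers the first question for particular families of noise. With $m$ samples in dimension $n$ and smoothness $\beta$, regular noise gives Stone's rate $m^{-(\beta-1)/(2\beta+n)}$ [6]. Recent work on heavy tails and efficiency includes [7,8]. Faster rates for the regression function are known when the noise has sharp endpoints [9,10], and Baraud et al. [11] gave general bounds in Hellinger loss. For a location parameter, Gupta et al. [12] used the Fisher information of the smoothed noise. Compton and Valiant [13] showed that the Hellinger modulus is nearly attainable for known unimodal laws but not for all laws; see [14] for linear regression. All these benchmarks measure the information in one observation.

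The following heuristic shows what they miss. Suppose that the noise takes values in $a\mathbb Z$ and that the gradient is known to accuracy $\Delta$. If two inputs are much closer than $a/\Delta$, the difference of their noises can be removed by rounding. A random design contains pairs at distance about $m^{-2/n}$, far below the typical spacing $m^{-1/n}$. Such pairs reveal the gradient even when no value of the function can be found to accuracy $a$. Close pairs are known to help in variance estimation [15,16], and differences of neighboring samples are used to unwrap modulo data [17]. Here they set the rate for the gradient itself. Our contributions are as follows.

- **A rate formula for every noise law.** We define a two-point information $\mathcal I$ and show that the minimax risk is $h^{\beta-1}$, where $h$ is the smallest scale with $mh^n\mathcal I(h^\beta)\ge1$. The constants do not depend on the noise.
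- **Pairs suffice.** An estimator built from single samples and close pairs attains this rate. Triples and larger configurations can save at most a logarithmic factor in the sample size.
- **Pairs are needed.** For a lattice noise we find a continuum of new exponents, which are unattainable on a regular grid. The Fisher benchmark also fails for a fixed continuous density.

Section 2 states the main theorem and proves the lower bound. Section 3 constructs the estimator. Section 4 evaluates the formula on examples, and Section 5 concludes.

## 2. Learning Objective

### 2.1. Gradient Learning with an Arbitrary Noise Law

Let $X=[0,1]^n$. Throughout, $c$ and $C$ are positive constants that depend only on $n$ and $\beta$.

**Assumption 1.** *We have $n\ge2$ and $1<\beta<2$. The target belongs to the class $\mathcal F_\beta$ of functions on $X$ with $|f|\le1$, $|\nabla f|\le1$ and $|\nabla f(x)-\nabla f(x')|\le|x-x'|^{\beta-1}$.*

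**Assumption 2.** *The samples $z_i=(x_i,y_i)$, $i\le m$, are independent, and $y_i=f(x_i)+\epsilon_i$. The input $x_i$ is uniform on $X$. The noise $\epsilon_i$ is independent of $x_i$ and has a known law $P$, which may be any probability measure on $\mathbb R$.*

For $k\in\{1,\infty\}$, the minimax risk is
$$\mathcal R_k(m,P)=\inf_{\vec f_{\mathbf z}}\ \sup_{f\in\mathcal F_\beta}\mathbb E\|\vec f_{\mathbf z}-\nabla f\|_{L^k(X)},$$
where estimators may be randomized. The usual $L^2$ risk lies between $\mathcal R_1$ and $\mathcal R_\infty$.

For a kernel $\phi$, write $\phi_r=r^{-1}\phi(\cdot/r)$. Let $\lambda(y)=1/(4\cosh^2(y/2))$ be the logistic density, and put $p_r=P*\lambda_r$.

**Definition 1.** *For $0<r\le\delta$, let*
$$J_{\delta,r}(u,v)=r^2\int\frac{p_r'(y-u)\,p_r'(y-v)}{p_\delta(y)}\,dy,\qquad \Lambda(\delta,r)=\big(\mathbb E\,J_{\delta,r}(U,U')^2\big)^{1/2},$$
*where $U,U'$ are independent with density $w=\lambda_{\delta/2}$. Put $J(\delta)=J_{\delta,\delta}(0,0)$. The two-point information and the critical scale are*
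$$\mathcal I(\delta)=\max\Big\{J(\delta),\ \sup_{0<r\le\delta}(r/\delta)^{n/2}\Lambda(\delta,r)\Big\},\tag{1}$$
$$h_P(m)=\inf\{h\in(0,1]:\ mh^n\mathcal I(h^\beta)\ge1\},\qquad\inf\emptyset=1.\tag{2}$$

**Remark 1.** *The quantity $J(\delta)$ is $\delta^2$ times the Fisher information of $p_\delta$. To interpret the second term in (1), take a cube of side $h$ and subtract an affine approximation of $f$. The remainder has size $\delta=h^\beta$. About $m^2h^{2n}(r/\delta)^n$ pairs are close enough for their remainders to agree within $r$, and $\Lambda^2$ measures the dependence that this creates in one pair.*

### 2.2. Main Results

**Theorem 1.** *Under Assumptions 1 and 2, there is $m_0=m_0(n,\beta)$ such that, for every $P$ and every $m\ge m_0$,*
$$c\,h_P(m\log^2m)^{\beta-1}\le\mathcal R_1(m,P)\le\mathcal R_\infty(m,P)\le C\,h_P(m/\log^2m)^{\beta-1}.$$

**Remark 2.** *By rejection sampling, the theorem extends to any known input density bounded above and below, at the cost of constant factors in $m$. Correlated variables are thus allowed.*

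We first collect some elementary estimates. For a positive function $b$, write $\|F\|_b^2=\int F^2/b$. Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance.

The density $\lambda$ decreases in $|y|$ and satisfies $\frac14e^{-|y|}\le\lambda\le e^{-|y|}$, $|\lambda'|\le\lambda$ and $|\lambda^{(j)}|\le C_j\lambda$. Hence $J\le1$, and
$$p_r(y-u)\le e^{|u|/r}p_r(y),\qquad p_r\le(\delta/r)p_\delta\quad(r\le\delta).\tag{3}$$
Put $\psi_r=r(\lambda_r)'$ and $\nu(y)=1/(\pi\cosh y)$. Since $\hat\lambda(\xi)=\pi\xi/\sinh(\pi\xi)$, we have $\lambda_r=\lambda_{r/2}*\nu_r$. Therefore
$$\psi_r=2\psi_{r/2}*\nu_r,\qquad r\psi_r'=2\psi_{r/2}*(\nu')_r,\qquad\lambda_{r/2}-\lambda_r=2\psi_{r/2}*\bar\nu_r,\tag{4}$$
where $\bar\nu(y)=\mathbf 1_{y\ge0}-\int_{-\infty}^y\nu$. Here $|\nu'|\le\nu$ and $|\bar\nu|\le2\nu$, so the Cauchy–Schwarz inequality gives
$$\|p_{r/2}-p_r\|_{p_r}^2+\|r^2p_r''\|_{p_r}^2\le CJ(r/2).\tag{5}$$
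For $r\le\delta/2$, apply (3) to one factor and use $e^{|u|/\delta}w(u)\le8\lambda_\delta(u)$ and $p_\delta*\lambda_r\le Cp_\delta$. This gives
$$\mathbb E\,p_r(y-U)^2\le C(\delta/r)\,p_\delta(y)^2.\tag{6}$$
Finally, (3) and $n\ge2$ yield
$$\Lambda(\delta,r)\le\mathbb EJ_{\delta,r}(U,U)\le C(\delta/r)J(r),\qquad\mathcal I(\delta)\le C\sup_{r\le\delta}J(r)\le C.\tag{7}$$

Our main tool is an integral operator. Fix $\delta$ and a positive probability density $b$. For a kernel $\phi$, let $B_\phi$ be the operator on $L^2(\mathbb R)$ with kernel
$$B_\phi(y,u)=b(y)^{-1/2}\Big((P*\phi)(y-u)-b(y)\int\phi\Big)w(u)^{1/2}.$$
Let $[\phi]_b$ be its Schatten 4-norm, so that $[\psi_r]_{p_\delta}^2=\Lambda(\delta,r)$. We use the standard inequalities
$$\|B\|_{\rm op}\le\|B\|_{S_4}\le\|B\|_{\rm HS},\qquad\|B_1OB_2^*\|_{\rm HS}\le\|B_1\|_{S_4}\|O\|_{\rm op}\|B_2\|_{S_4}.\tag{8}$$
Since $w(u)\le e^{2|t|/\delta}w(u+t)$, translating $\phi$ by $t$ multiplies $[\phi]_b$ by at most $e^{|t|/\delta}$. Consequently
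$$[\phi*\mu]_b\le[\phi]_b\int e^{|t|/\delta}|\mu(t)|\,dt.\tag{9}$$

The first lemma shows that $\mathcal I$ controls every smooth way of coupling two observations. Put $\omega_r(u,v)=w(u)\lambda_r(v-u)$ and
$$S(b)=\mathcal I(\delta)+\mathcal I(\delta/2)+\|p_\delta-b\|_b^2.$$

**Lemma 1.** *Let $r\le\delta/2$. Let $\varphi$ be a smooth probability density on $\mathbb R^2$ with $|\partial^\alpha\varphi|\le C_0r^{-|\alpha|}\omega_r$ for $|\alpha|\le4n$. Let $q=(P\otimes P)*\varphi$ have marginals $q_{(1)},q_{(2)}$. For positive probability densities $b_1,b_2$,*
$$\|q-q_{(1)}\otimes b_2-b_1\otimes q_{(2)}+b_1\otimes b_2\|_{b_1\otimes b_2}^2\le CC_0^2\,(\delta/r)^nS(b_1)S(b_2).$$

**Proof of Lemma 1.** We first show that, for $t=2^{-j}\delta$ with $j\ge1$,
$$[\lambda_t]_b\le C(\delta/t)^{n/4}S(b)^{1/2}.\tag{10}$$
Suppose that $b=p_\delta$. By (3) and (5),
$$\|p_{\delta/2}(\cdot-u)-p_\delta\|_{p_\delta}\le C(1+|u|/\delta)\,e^{|u|/(2\delta)}S(p_\delta)^{1/2}.$$
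This bounds the Hilbert–Schmidt norm of $B_{\lambda_{\delta/2}}$ and proves (10) for $j=1$. For larger $j$, telescope the last identity in (4), apply (9) and (1), and sum the geometric series.

For general $b$, let $E=\{p_\delta>2b\}$ and write
$$p_t(\cdot-u)-b=(p_t(\cdot-u)-p_\delta)\mathbf 1_{E^c}+(p_t(\cdot-u)-p_\delta)\mathbf 1_E+(p_\delta-b).$$
The first part contributes at most $\sqrt2\,[\lambda_t]_{p_\delta}$, and the third contributes $\|p_\delta-b\|_b$. By (6), the squared Hilbert–Schmidt norm of the second part is at most
$$C(\delta/t)\int_Ep_\delta^2/b\le C(\delta/t)\|p_\delta-b\|_b^2.$$
Since $n\ge2$, (10) follows.

Let $\gamma$ be the standard Gaussian density. We have $\gamma=\lambda*\mu$, where $\hat\mu(\xi)=\frac1{2\pi}\int_{-\pi}^\pi e^{a\xi-\xi^2/2}da$, and thus $|\mu|\le C\gamma$. Given $t>0$, let $t'$ be the largest number $2^{-j}\delta\le\min(t,\delta/2)$. Then $\gamma_t$ is the convolution of $\lambda_{t'}$ with a kernel bounded by $C\gamma_t$. By (9) and (10),
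$$[\gamma_t]_b\le Ce^{t^2/(2\delta^2)}(1+\delta/t)^{n/4}S(b)^{1/2}.$$
The kernel $k$ with Fourier transform $(1+r^2\xi^2)^{-n}$ equals $\mathbb E\gamma_{r\sqrt{2\Theta}}$, where $\Theta$ has the Gamma law of shape $n$. Averaging the last bound gives $[k]_b\le C(\delta/r)^{n/4}S(b)^{1/2}$.

Now $\varphi=(k\otimes k)*\tilde\varphi$ with $\tilde\varphi=(1-r^2\partial_u^2)^n(1-r^2\partial_v^2)^n\varphi$. The kernel $O(u,v)=\tilde\varphi(u,v)/\sqrt{w(u)w(v)}$ is bounded by $CC_0e^{|u-v|/\delta}\lambda_r(v-u)$, so $\|O\|_{\rm op}\le CC_0$ by Schur's test. The function in the lemma, divided by $\sqrt{b_1\otimes b_2}$, is the kernel of $B_kOB_k^*$, where the two factors use $b_1$ and $b_2$. Apply (8). □

The second lemma says that a high peak of a density remains visible after further smoothing. It lets us treat singular noise.

**Lemma 2.** *Let $Q$ be a finite measure on $\mathbb R$, let $q_r=Q*\lambda_r$, and let $\log b$ be $(1/\delta)$-Lipschitz. For $r\le r'\le\delta$ and $T>0$,*
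$$\int_{\{q_r>Tb\}}q_r\le C\int_{\{q_{r'}>Trb/(8r')\}}q_{r'}.$$

**Proof of Lemma 2.** Let $E'$ be the $r'$-neighborhood of $E=\{q_r>Tb\}$. By (3), $q_{r'}>e^{-2}(r/r')Tb$ on $E'$. If $\chi$ is the uniform density on $[-r',r']$, then $\int_Eq_r\le\int_{E'}q_r*\chi$. The exponential tail bound gives $\lambda_r*\chi\le C\lambda_{r'}$, which completes the proof. □

The third lemma explains why configurations larger than pairs do not matter: second moments at all scales control an exponential moment. It is in the spirit of Khas'minskii's lemma [18] and of martingale methods for the sine-Gordon model [19].

Partition $X$ into $M$ equal cubes, called level $0$, and bisect them $L$ times. Attach independent random elements to the cubes of levels $0,\dots,L-1$. Let $\mathcal G_i$ be generated by the elements of levels below $i$.

**Lemma 3.** *Let $K(x)$ be a bounded random function that depends only on the elements of cubes $Q$ with $x$ in the interior of $3Q$. Suppose that, for every $i\le L$ and every cube $R$ of level $i$, almost surely*
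$$\int_R\int_R\big|\mathbb E[K(x)K(x')\mid\mathcal G_i]\big|\,dx\,dx'\le\zeta^2.\tag{11}$$
*If $L\zeta\le c$, then $\mathbb E\exp\int_XK\le e^{C\zeta M}$.*

**Proof of Lemma 3.** Color the cubes of each level by their indices modulo $3$, using $N=3^n$ colors. Suppose that $Y_R$, for $R$ of level $i$, depends only on $\mathcal G_i$ and on the level-$i$ elements of $R$ and its neighbors. Variables of one color are then independent given $\mathcal G_i$. If $|Y_R|\le1/N$, Hölder's inequality and $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb E\big[e^{\sum_RY_R}\mid\mathcal G_i\big]\le\exp\sum_R\mathbb E[Y_R+NY_R^2\mid\mathcal G_i].\tag{12}$$

Put $Z_R=\int_RK$. By (11), $|\mathbb E[Z_R\mid\mathcal G_i]|\le\zeta$ for $R$ of level $i$. For $i<L$, define
$$D_R=\mathbb E[Z_R\mid\mathcal G_{i+1}]-\mathbb E[Z_R\mid\mathcal G_i],\qquad a_R=\mathbb E[D_R^2\mid\mathcal G_i]\le\mathbb E[Z_R^2\mid\mathcal G_i].$$
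Then $|D_R|\le(2^n+1)\zeta$ and $\int_XK\le\zeta M+\sum D_R$, where the sum runs over all levels below $L$. Applying (12) level by level to $2D_R$ gives $\mathbb E\exp(2\sum D_R-4N\sum a_R)\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{\sum D_R}\le\big(\mathbb Ee^{4N\sum a_R}\big)^{1/2}.$$

For $R$ of level $i$, let $A_R=\sum_{Q\subseteq R}\mathbb E[a_Q\mid\mathcal G_i]$, with $A_R=0$ at level $L$. By (11), each level contributes at most $\zeta^2$ to this sum, so $A_R\le L\zeta^2$. Put
$$\Sigma_i=\sum_{{\rm level}(Q)<i}a_Q+\sum_{{\rm level}(R)=i}A_R.$$
For $0\le t\le4eN$, apply (12) to $Y_R=t\sum_{R'}A_{R'}$, summed over the children of $R$. Since $L\zeta\le c$, we have $0\le NY_R\le1/L$. Also $\mathbb E[Y_R\mid\mathcal G_i]=t(A_R-a_R)$. Hence
$$\mathbb E[e^{t\Sigma_{i+1}}\mid\mathcal G_i]\le e^{(1+1/L)t\Sigma_i}.$$
Iterating from $t=4N$ and $\Sigma_L=\sum a_R$, we obtain
$$\mathbb Ee^{4N\sum a_R}\le e^{4eN\Sigma_0}\le e^{CL\zeta^2M}\le e^{C\zeta M}.\qquad□$$

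**Proof of Theorem 1 (lower bound).** We hide a signal in a random function with many scales and use the second-moment method for mixtures [20].

Let $h_*=h_P(m\log^2m)$, and let $h\in(h_*/16,h_*/8]$ be a power of $1/2$. Put
$$M=h^{-n}\ge64,\quad L=\lceil3\log_2m\rceil,\quad h_i=2^{-i}h,\quad\delta_i=2^{-\lceil i\beta\rceil}h^\beta,\quad b=p_{\delta_0}.$$
By (2),
$$\mathcal I(t)\le\Phi(t):=t^{-n/\beta}/(m\log^2m)\qquad(t\le\delta_0).\tag{13}$$

*(1) Change of reference density.* We claim that, for $r=2^{-j}\delta_0$, $j\ge0$, and $\tilde b=b(\cdot+u)$ with $|u|\le\delta_0$,
$$\|p_r-\tilde b\|_{\tilde b}^2\le C\Phi(r).\tag{14}$$
We have $H^2(b,\tilde b)\le J(\delta_0)$. Together with (5), (13) and the triangle inequality, this gives $H^2(p_r,\tilde b)\le C\Phi(r)$. Next,
$$\|p_r-\tilde b\|_{\tilde b}^2\le CH^2(p_r,\tilde b)+\sum_{T=16,32,\dots}2T\int_{\{p_r>T\tilde b\}}p_r.$$
By (3), only $T<e\delta_0/r$ contribute. Lemma 2 with $r'=Tr/16$ bounds the last integral by
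$$C\int_{\{p_{r'}>2\tilde b\}}p_{r'}\le CH^2(p_{r'},\tilde b)\le CT^{-n/\beta}\Phi(r).$$
The series converges because $n>\beta$, and (14) follows.

*(2) The prior.* Let $\pi_Q$ map the cube $Q$ onto $[0,1]^n$ by translation and scaling. Fix a nonzero smooth function $\chi_0$ supported in $(0,1)^n$. Fix also a smooth function $\chi_1$ supported in $(-1,2)^n$ and equal to $1$ on $[0,1]^n$. Let $(\xi_Q,\vec\xi_Q)\in\mathbb R^{1+n}$ be independent, with a fixed smooth density supported in the unit ball. For $\sigma\in\{-1,1\}^M$, put
$$f=\tau_0\delta_0\sum_{{\rm level}(Q)=0}\sigma_Q\,\chi_0(\pi_Q)+\tau\sum_{i=0}^L\delta_i\sum_{{\rm level}(Q)=i}\chi_1(\pi_Q)\,(\xi_Q+\vec\xi_Q\cdot\pi_Q).$$
Since $1<\beta<2$, we have $\sum_i\min(h_i^{\beta-1},sh_i^{\beta-2})\le Cs^{\beta-1}$ for all $s>0$. For small constants $\tau_0,\tau$, it follows that $f\in\mathcal F_\beta$ and that the absolute values of all terms sum to at most $\delta_0$. The random part has gradient at most $C\tau h^{\beta-1}$.

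Given an estimator, let $\hat\sigma_Q$ be the sign for which the gradient of $\pm\tau_0\delta_0\chi_0(\pi_Q)$ is nearer to it in $L^1(Q)$. If $\tau/\tau_0$ is small, each wrong sign adds at least $ch^{\beta-1+n}$ to the loss. It is therefore enough to show that, for uniform $\sigma$, more than $M/4$ signs are wrong with probability at least $1/2$.

Redraw the level-$L$ coefficients independently for each sample. This changes the law of the data only if two inputs lie in a common tripled cube of level $L$. That event has probability at most $Cm^2h_L^n\le1/4$. Let $\mathbb P_\sigma$ be the modified mixture law. Given the coefficients of levels below $L$, the samples are now independent. Let $v_x$ be the conditional density of the response at $x$.

Let $\Pi$ be the law under which the responses have density $b$ and are independent of the inputs. Take a second independent copy of the coefficients, with densities $\tilde v_x$, and put
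$$K(x)=m\int\frac{(v_x-b)(\tilde v_x-b)}b.$$
Then
$$\int\Big(\frac{d\mathbb P_\sigma}{d\Pi}\Big)^2d\Pi=\mathbb E\Big(1+\frac1m\int_XK\Big)^m\le\mathbb E\exp\int_XK.\tag{15}$$
Also $v_x\le C(\delta_0/\delta_L)b$, so $|K|\le Cm^7$.

*(3) Verification of (11).* Attach to each cube its coefficients in both copies. Let $x\ne x'$ lie in a cube $R$ of level $i$, and put $\theta=|x-x'|/h_i$. The quantity $m^{-2}\mathbb E[K(x)K(x')\mid\mathcal G_i]$ is the inner product, for the norm $\|\cdot\|_{b\otimes b}$, of
$$F=\mathbb E[(v_x-b)\otimes(v_{x'}-b)\mid\mathcal G_i]$$
and the same function for the second copy.

Suppose that $i<L$, and condition on all coefficients except those of $R$. The two function values then equal
$$(u_1,u_2)+\tau\delta_i\big(\xi_R+\vec\xi_R\cdot\pi_R(x),\ \xi_R+\vec\xi_R\cdot\pi_R(x')\big),\qquad|u_1|,|u_2|\le\delta_0.$$
For any unit vector $\vec e$, the pair $(\xi_R+\vec\xi_R\cdot\pi_R(x),\ \vec\xi_R\cdot\vec e)$ has a density whose support and derivatives are uniformly bounded. Hence the density of the random term above satisfies the hypothesis of Lemma 1 with $\delta=\delta_i$, $r=\tau\theta\delta_i$ and $C_0\le C$. For $i=L$, the random term has a smooth product density, and the hypothesis holds with $r=\delta_L/2$.

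Apply Lemma 1 with $b_j=b(\cdot+u_j)$, use (13) and (14), and average over the extra conditioning. This gives $\|F\|_{b\otimes b}^2\le C\theta^{-n}\Phi(\delta_i)^2$. Therefore
$$\big|\mathbb E[K(x)K(x')\mid\mathcal G_i]\big|\le C\theta^{-n}h_i^{-2n}\log^{-4}m.$$
Integrate this bound over $\theta>m^{-10}$, and use $|K|\le Cm^7$ on the remaining pairs. We obtain (11) with $\zeta^2=C\log^{-3}m$.

*(4) Conclusion.* For $m\ge m_0$, Lemma 3 bounds (15) by $e^{M/16}$. Under $\Pi$, the data are independent of $\sigma$. By Hoeffding's inequality, the probability of at most $M/4$ wrong signs is then at most $e^{-M/8}$. By Cauchy–Schwarz, its average under $\mathbb P_\sigma$ is at most $e^{-M/32}\le e^{-2}$. Since $e^{-2}+1/4<1/2$, the lower bound follows. □

## 3. Computing Algorithm

The estimator compares affine candidates on small cubes, which we call windows. If $h_P(m/\log^2m)=1$, the zero estimator proves the upper bound. Otherwise, choose $h_0\le2h_P(m/\log^2m)$ in the set defining that scale. Choose $h\le h_0$ for which $h^n\mathcal I(h^\beta)$ is at least half of its supremum over $(0,h_0]$. With $\delta=h^\beta$ and $I=\mathcal I(\delta)$, we have
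$$mh^nI\ge\tfrac12\log^2m,\qquad\mathcal I(t)\le2(\delta/t)^{n/\beta}I\quad(t\le\delta).\tag{16}$$
If $I=J(\delta)$, set $r=\delta$. Otherwise, choose $r\le\delta$ with
$$(r/\delta)^{n/2}\Lambda(\delta,r)\ge I/2.\tag{17}$$
Write $\theta=r/\delta$ and $\Lambda=\Lambda(\delta,r)$.

An affine function $A$ *matches* $f$ on a window of side $\ell$ if $|f-A|\le\eta\delta$ and $|\nabla f-\nabla A|\le\eta\delta/\ell$ there. The constants $\eta\le1$ and $C_1$ are fixed in Lemma 5.

**Algorithm 1.** Gradient learning by local comparisons

1. Partition $X$ into windows of side $\ell=1/\lceil4n/(\eta h)\rceil$.
2. For each window, list at most $m^C$ affine functions with $|\nabla A|\le1$ such that every $f\in\mathcal F_\beta$ is matched by one of them.
3. Split the sample into $\lceil C\log m\rceil$ equal batches. For any two candidates with $|\nabla A-\nabla A'|\ge C_1\delta/\ell$, run the test of Lemma 5 on every batch and take the majority.
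4. On each window, output the gradient of a candidate that loses no comparison, or $0$ if there is none.

The list in Step 2 exists by Taylor's formula, because (7) and (16) give $h\ge cm^{-1/n}$.

To describe the signal carried by a pair, put $b=p_\delta$, $\mathbf b=b\otimes b$ and
$$g(u,v)=\mathbb E\,\psi_r(u-U)\psi_r(v-U),\qquad G=(P\otimes P)*g,\qquad q_t=(P\otimes P)*\omega_t.$$
Write $q=q_{2r}$ and $\Gamma=G/\sqrt{\mathbf b}$. Then $\Gamma$ is the kernel of $B_{\psi_r}B_{\psi_r}^*$, so $\|\Gamma\|_2=\Lambda$. A vector superscript denotes translation: $G^d=G(\cdot-d)$.

**Lemma 4.** *There is a constant $\theta_0>0$ such that the following hold when $\theta<\theta_0$.*

*(i) If $|t|\le\eta\delta$ and $|t-t'|\le\sqrt n\,\eta r$, then $\|G^{(t,t')}-G\|_{\mathbf b}\le C\eta\Lambda$.*

*(ii) There is $v_0$ with $|v_0|\le Cr$ and $\|\Gamma-\Gamma^{(0,v_0)}\|_2\ge\Lambda/2$.*

*(iii) We have $|g|\le C\omega_{2r}$, and $\int_{\{q>T\mathbf b\}}q^2/\mathbf b\le C\Lambda^2/T$ for all $T\ge C$.*

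*(iv) We have $\|rp_r'\|_b^2\le C\Lambda^2/I$, and $\int_{E\times\mathbb R}\Gamma^2\le C(\Lambda^2/I)\int_Eb$ for every Borel set $E$.*

**Proof of Lemma 4.** By (1) and (17), $[\psi_t]_b^2\le C\Lambda$ for $r/2\le t\le\delta$.

(i) The function $G^{(t,t')}/\sqrt{\mathbf b}$ is the kernel of $B_{\psi_r}OB_\phi^*$. Here $O$ multiplies by $w(\cdot-t)/w$, which is within $C\eta$ of $1$, and $\phi=\psi_r(\cdot-t'+t)$. By (4) and (9), $[\phi-\psi_r]_b\le C\eta\Lambda^{1/2}$. Apply (8).

(ii) Let $r'=Nr\le\delta$, where $N$ is a large constant. Since $\psi_r*\lambda_{r'}=N^{-1}\psi_{r'}*\lambda_r$, (8) and (9) give
$$\Big\|\int G^{(0,v)}\lambda_{r'}(v)\,dv\Big\|_{\mathbf b}\le C\Lambda/N\le\Lambda/10.$$
Thus $\int\|G-G^{(0,v)}\|_{\mathbf b}\lambda_{r'}(v)\,dv\ge0.9\Lambda$. The norm in the integrand is at most $2e^{|v|/(2\delta)}\Lambda$, so the range $|v|>Cr'$ contributes at most $0.1\Lambda$. Hence $\|G-G^{(0,v_0)}\|_{\mathbf b}\ge0.8\Lambda$ for some $|v_0|\le Cr'$. Passing to $\Gamma$ costs at most $(e^{|v_0|/(2\delta)}-1)\Lambda$, which is below $0.3\Lambda$ if $\theta_0$ is small.

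(iii) The exponential bounds on $\lambda$ give $|g|\le C\omega_{2r}$ for $r\le\delta/8$, as well as $q\le C\theta^{-1}\mathbf b$. We may therefore assume that $T\le C/\theta$. Put $r'=c_0Tr$ with $c_0$ a small constant. Then $2r\le r'\le\delta/2$ whenever $T\ge2/c_0$. Lemma 2, applied in the second variable, gives
$$\int_{\{q>T\mathbf b\}}q\le C\int_{\{q_{r'}>\mathbf b/(4c_0)\}}q_{r'}.$$
The marginals of $q_{r'}$ are at most $Cb$. On the last set, the centered function of Lemma 1 is therefore at least $q_{r'}/2$. Apply that lemma with $\varphi=\omega_{r'}$ and $b_1=b_2=b$. By (16) and (17),
$$\int_{\{q>T\mathbf b\}}q\le C(\delta/r')^nI^2\le CT^{-n}\Lambda^2.$$
Summing over the sets $\{2^jT<q/\mathbf b\le2^{j+1}T\}$ proves the claim.

(iv) By (4), $rp_r'/\sqrt b=2B_{\psi_{r/2}}(\nu_r/\sqrt w)$. Since $\int\nu_r^2/w\le C/\theta$, we get $\|rp_r'\|_b^2\le C\Lambda/\theta$. By (6) and $|rp_r'|\le p_r$,
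$$\int_{E\times\mathbb R}\Gamma^2\le\|\mathbf 1_EB_{\psi_r}\|_{\rm HS}^2\|B_{\psi_r}\|_{\rm op}^2\le C(\Lambda/\theta)\int_Eb.$$
Finally, $1/\theta\le\theta^{-n/2}\le2\Lambda/I$. □

We also use the robust test of Le Cam and Birgé [21,22]. Let $Q_0,Q_1$ be laws at Hellinger distance $D_0$. There is a test, based on $N$ independent and identically distributed observations, between the Hellinger balls of radius $D_0/3$ around $Q_0$ and $Q_1$ whose error probabilities are at most $e^{-ND_0^2/18}$.

**Lemma 5.** *There are constants $\eta$ and $C_1$ with the following property. Let $A,A'$ be affine functions on a window of side $\ell$, with $|\nabla A-\nabla A'|\ge C_1\delta/\ell$, and suppose that one of them matches $f$. If $N\ell^nI\ge C$, a test based on $2N$ samples identifies the matching function with probability at least $3/4$.*

**Proof of Lemma 5.** Put $D=A'-A$. We use the following observation twice.

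(∗) Suppose that a Borel set contains at least one of $v$ and $v+v_0$ for every $v\in\mathbb R$. Then it contains $D(x)$ on at least a quarter of any cube of side at least $2n|v_0|/|\nabla D|$.

Indeed, for at least half of the points $x$ of the cube, the point $x+v_0\nabla D/|\nabla D|^2$ also lies in the cube.

*(1) Tests from single samples.* Put $H_t(v)=H(p_t,p_t(\cdot-v))$. Suppose that, for some $t\in[\theta_0\delta,\delta]$ and a constant $c_1>0$,
$$\int_{\rm window}H_t(D(x))^2dx\ge c_1\ell^nI.\tag{18}$$
Add independent noise with density $\lambda_t$ to the responses, and replace samples outside the window by a dummy symbol. The left side of (18) is the squared Hellinger distance between the laws produced by $A$ and $A'$. Since $H_t(v)^2\le(v/t)^2J(t)$, (16) shows that the true law is within squared distance $C\eta^2\ell^nI$ of the law of the matching candidate. If $\eta$ is small in terms of $c_1$, the robust test succeeds.

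Condition (18) always holds when $\theta\ge\theta_0$, provided that $c_1$ is small. In that case (7), (16) and the choice of $r$ give $J(r)\ge cI$ and $J(r/2)\le CJ(r)$. Taylor's formula with (3) and (5) gives
$$\|p_r(\cdot-v)-p_r\|_{p_r}\ge\big(|v|/r-Cv^2/r^2\big)J(r)^{1/2}\qquad(|v|\le r).$$
The two densities differ by a factor of at most $e$. Hence $H_r(v_0)^2\ge cI$ when $v_0$ is a small constant multiple of $r$. Since $H_r(v)+H_r(v+v_0)\ge H_r(v_0)$, (∗) yields (18) with $t=r$.

From now on, assume that $\theta<\theta_0$ and that (18) fails for $t=\delta$.

*(2) Informative pairs.* Divide the window into cubes of side $s=\ell/\lceil1/\theta\rceil$. For $x,x'$ in the same cube, put $d=(d_1,d_2)=(D(x),D(x'))$. Let $\mathcal S$ be the set of such pairs for which
$$\|\Gamma-\Gamma^d\|_2\ge\Lambda/4,\qquad H_\delta(d_j)^2\le20c_1I\quad(j=1,2).$$
By Lemma 4(ii) and the triangle inequality, the first condition holds at $d$ or at $d+(0,v_0)$. If $C_1$ is large, (∗) applied in $x'$ shows that it holds for a quarter of the pairs. By Markov's inequality, the other conditions fail for at most a tenth. Thus $|\mathcal S|\ge\ell^ns^n/8$.

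Let $\Omega_d$ be the set of $(y_1,y_2)$ on which
$$\Big|\log\frac{b(y_j-d_j)}{b(y_j)}\Big|\le\frac1{100}\quad(j=1,2),\qquad q\le T\mathbf b,\qquad q^d\le T\mathbf b^d.$$
The set of $y_j$ violating the first condition has mass at most $Cc_1I$ under both $b$ and $b(\cdot-d_j)$. By Lemma 4(iv) and the symmetry of $\Gamma$, these violations contribute at most $Cc_1\Lambda^2$ to $\int(\Gamma^2+(\Gamma^d)^2)$. On the rest of $\Omega_d^c$, the densities $\mathbf b$ and $\mathbf b^d$ are comparable, and
$$\Gamma^2+(\Gamma^d)^2\le C\max(q/\mathbf b,\ q^d/\mathbf b^d)^2\,\mathbf b.$$
By Lemma 4(iii), this part contributes at most $C\Lambda^2/T$.

Fix $T$ large and $c_1$ small, so that both $\Gamma$ and $\Gamma^d$ have $L^2$ norm at most $\Lambda/50$ outside $\Omega_d$. For pairs in $\mathcal S$, the function $\kappa_d=\mathbf 1_{\Omega_d}(G-G^d)/\mathbf b$ then satisfies
$$\Lambda^2/36\le\int\kappa_d(G-G^d)=\int\kappa_d^2\,\mathbf b\le9\Lambda^2.\tag{19}$$

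*(3) The pairwise statistic.* For $(x,x')\in\mathcal S$, define
$$V(z,z')=\iint\kappa_d\big(y-A(x)+u,\ y'-A(x')+v\big)\,g(u,v)\,du\,dv,$$
and set $V=0$ for other pairs. Condition on $(x,x')\in\mathcal S$. If $A$ matches $f$, we claim that
$$\Big|\mathbb EV-\int\kappa_dG\Big|\le C\eta\Lambda^2,\qquad\mathbb EV^2\le C\Lambda^2,\qquad\mathbb E\big(\mathbb E[V\mid y]\big)^2\le C\Lambda^4/I.\tag{20}$$

The residuals are $(\epsilon+t,\epsilon'+t')$, with $t,t'$ as in Lemma 4(i). Hence $\mathbb EV=\int\kappa_dG^{(t,t')}$, and the first bound follows from that lemma and (19). For the second, use $|g|\le C\omega_{2r}$ and $q^{(t,t')}\le Cq$ to get
$$\mathbb EV^2\le C\int\kappa_d^2q\le CT\int\kappa_d^2\mathbf b.$$
For the third, let $k(y)^2=\int\kappa_d(y,y')^2b(y')dy'$. By Cauchy–Schwarz in $y'$ and (3),
$$|\mathbb E[V\mid y]|\le C\|rp_r'\|_b\iint e^{|a|/(2\delta)}w(a)\lambda_r(u-a)\,k(\epsilon+t+u)\,du\,da.$$
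Square, apply Cauchy–Schwarz again, and average over $\epsilon$. Since $(P*w*\lambda_r)(\cdot-t)\le Cb$, the result is at most $C\|rp_r'\|_b^2\int k^2b$. Lemma 4(iv) and (19) now give (20).

The same argument applies with $y'$ in place of $y$. If $A'$ matches $f$, translate the whole argument by $d$. On $\Omega_d$, the density $\mathbf b^d$ is comparable to $\mathbf b$, and $q^d\le T\mathbf b^d$. So (20) holds with $G^d$ in place of $G$.

*(4) The test.* Let $W=\sum_{i\le N<j\le2N}V(z_i,z_j)$. Use as threshold the midpoint of
$$N^2\int_{\mathcal S}\int\kappa_dG\qquad\text{and}\qquad N^2\int_{\mathcal S}\int\kappa_dG^d.$$
For small $\eta$, (19) and (20) put $\mathbb EW$ on the correct side of the threshold, at distance at least $cN^2\ell^ns^n\Lambda^2$. Only terms sharing a sample are correlated, and the sections of $\mathcal S$ have measure at most $s^n$. Hence (20) gives
$$\operatorname{Var}W\le CN^2\ell^ns^n\Lambda^2+CN^3\ell^ns^{2n}\Lambda^4/I.$$
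By (17), $s^n\Lambda^2\ge c\ell^nI^2$. Chebyshev's inequality bounds the error probability by
$$\frac C{(N\ell^nI)^2}+\frac C{N\ell^nI}\le\frac14.\qquad□$$

**Proof of Theorem 1 (upper bound).** Each batch of Algorithm 1 allows $N\ge cm/\log m$. By (16), $N\ell^nI\ge c\log m$, so Lemma 5 applies for $m\ge m_0$. Fix a matching candidate in every window. By Hoeffding's inequality and a union bound, these candidates win all their comparisons with probability at least $1-1/m$.

On this event, an undefeated candidate exists in every window, and its gradient is within $C_1\delta/\ell$ of that of the matching one. Thus
$$\|\vec f_{\mathbf z}-\nabla f\|_{L^\infty}\le(C_1+\eta)\delta/\ell\le Ch^{\beta-1}.$$
The complementary event contributes at most $2/m\le Ch^{\beta-1}$ to the risk. Since $h\le2h_P(m/\log^2m)$, the proof is complete. □

**Remark 3.** *On the same event, the norm of every partial derivative is estimated within $Ch^{\beta-1}$. Thresholding at this level discards all irrelevant variables and keeps every variable whose derivative has norm above $2Ch^{\beta-1}$.*

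## 4. Examples

If $J(r)\asymp r^\varsigma$ for $r\le1$, then (7) gives $\mathcal I\asymp J$. The rate is then $m^{-(\beta-1)/(\varsigma\beta+n)}$ up to logarithms. This covers Gaussian and Cauchy noise ($\varsigma=2$), uniform noise ($\varsigma=1$) and exact data ($\varsigma=0$). New behavior appears when the noise has fine periodic structure.

**Lemma 6.** *For every $P$, every $\xi\in\mathbb R$ and all $r\le\delta$, both $J(r)$ and $\Lambda(\delta,r)$ are at least $|\hat P(\xi)|^2\,|r\xi\hat\lambda(r\xi)|^2$.*

**Proof of Lemma 6.** For $J$, apply Cauchy–Schwarz to $\int rp_r'(y)e^{i\xi y}dy$. For $\Lambda$, evaluate $B_{\psi_r}$ between the unit vectors $e^{i\xi u}\sqrt{w(u)}$ and $e^{i\xi y}\sqrt{p_\delta(y)}$, and use (8). □

We compare (2) with two one-point equations. The *Fisher equation* replaces $\mathcal I$ by $J$. The *Hellinger equation* replaces $\mathcal I(\delta)$ by $\sup_{|v|\le\delta}H^2(P,P(\cdot-v))$.

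For $0<a\le1$, let $P_a$ be the discrete logistic law, which gives the point $ka$, $k\in\mathbb Z$, mass proportional to $\lambda(ka)$. Its variance is of order one.

**Corollary 1.** *Let $a=m^{-\alpha}$ with $\alpha>0$. Up to logarithmic factors, both minimax risks under $P_a$ equal $m^{-(\beta-1)e(\alpha)}$, where*
$$e(\alpha)=\max\Big\{\frac1{2\beta+n},\ \min\Big\{\frac1n,\ \frac{2/n-\alpha}{2-\beta}\Big\}\Big\}.$$
*If $\alpha>\beta/n$ and the inputs instead form a regular grid, the $L^1$ minimax risk is at least $cm^{-(\beta-1)/(2\beta+n)}$ for large $m$.*

**Proof of Corollary 1.** By Theorem 1, the first assertion follows once we show that
$$\mathcal I(\delta)\asymp\delta^2+\min(1,a/\delta)^{n/2}\qquad(\delta\le1).\tag{21}$$
The Cramér–Rao inequality gives $J(\delta)\ge c\delta^2$. For $r=\min(a,\delta)$, choose $\xi\in(2\pi/a)\mathbb Z$ with $1\le r\xi\le8$. Lemma 6 gives $J(r)\ge c$ and $\Lambda(\delta,r)\ge c$. This proves the lower bound in (21).

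For the upper bound, (7) lets us assume that $a\le\delta\le1/2$. Integration by parts shows, for $r\le1/2$ and every $N$, that
$$|(\lambda e^{i\xi\cdot})*\psi_r|\le C_N\,\lambda\,\min\{r(1+|\xi|),\ (r|\xi|)^{-N}\}.\tag{22}$$
By Poisson summation, $P_a=Z^{-1}\lambda(y)\sum_je^{2\pi ijy/a}$ with $Z=1+O(a^N)$. Also $p_\delta\ge c\lambda$ and $p_a\le C\lambda$. For $a\le r\le\delta$, (22) therefore gives
$$J_{\delta,r}(u,u)\le C_Ne^{|u|}\big(r^2+(a/r)^{2N}\big).\tag{23}$$
For $r<a$, we have $p_r\le C(a/r)\lambda$, so $J_{\delta,r}(u,u)\le Ce^{|u|}a/r$. Insert these bounds into the first inequality of (7), with $N=n$, to obtain (21).

For the grid, add disjoint bumps of width $cm^{-1/n}$ centered at the inputs. Give them independent heights with a smooth compactly supported density $\phi_t$, where $t=cm^{-\beta/n}$. The added function lies in $\frac12\mathcal F_\beta$, and its gradient is $O(m^{-(\beta-1)/n})$, which is negligible. Poisson summation and integration by parts give
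$$\|P_a*\phi_t-\lambda*\phi_t\|_1\le C_N(a/t)^N=o(1/m)$$
for large $N$. Up to total variation $o(1)$, the data can thus be simulated from regression with continuous logistic noise. The standard Assouad bound [23], applied over $\frac12\mathcal F_\beta$, gives Stone's rate as a lower bound. □

Table 1 summarizes the comparison, with $\alpha_*=2/n-(2-\beta)/(2\beta+n)$. The Hellinger column follows because a shift outside $a\mathbb Z$ makes the two laws mutually singular. The Fisher column follows from $J\le1$, (23) and the lower bounds in the preceding proof.

**Table 1.** Exponent $e$ in the rate $m^{-(\beta-1)e}$ for lattice spacing $m^{-\alpha}$.

| Range of $\alpha$ | Hellinger equation | Fisher equation | Minimax rate |
|---|---|---|---|
| $\alpha<\beta/n$ | $1/n$ | $1/n$ | $1/n$ |
| $\beta/n<\alpha<\alpha_*$ | $1/n$ | $1/(2\beta+n)$ | $(2/n-\alpha)/(2-\beta)$ |
| $\alpha\ge\alpha_*$ | $1/n$ | $1/(2\beta+n)$ | $1/(2\beta+n)$ |

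In the middle range, both one-point equations are wrong by a power of $m$. The gain over Stone's rate disappears on a grid, which has no unusually close pairs. The Fisher equation can also fail for a continuous noise that does not depend on $m$.

**Corollary 2.** *Let $P$ have density proportional to $\lambda(y)\big(1+\sum_{k\ge2}2^{-k}\cos(\xi_ky)\big)$, where $\xi_k=2^{k!}$. Fix $\alpha\in(\beta/n,\alpha_*)$. Along $m=\lceil\xi_k^{1/\alpha}\rceil$, the Fisher equation gives the rate $m^{-(\beta-1)/(2\beta+n)+o(1)}$, whereas*
$$\mathcal R_\infty(m,P)\le m^{-(\beta-1)e(\alpha)+o(1)}.$$

**Proof of Corollary 2.** Since $\hat\lambda>0$, we have $\hat P(\xi_k)\ge c2^{-k}=m^{-o(1)}$. Lemma 6 with $r=1/\xi_k$ gives $\mathcal I(\delta)\ge m^{-o(1)}(\delta\xi_k)^{-n/2}$ for $\delta\ge1/\xi_k$. Theorem 1 then gives the risk bound.

Because $J\le1$, the Fisher equation involves only scales $r\ge m^{-\beta/n}$. The density is comparable to $\lambda$, and $\xi_{k-1}=m^{o(1)}$. Apply the first bound in (22) to the frequencies below $\xi_k$, and the second, with large $N$, to the others. This gives $J(r)\le r^2m^{o(1)}$ at those scales. The Cramér–Rao inequality gives $J(r)\ge cr^2$, which completes the proof. □

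## 5. Conclusions

We have characterized the minimax rate for learning a Hölder-continuous gradient under every known noise law in dimension at least two, up to a logarithmic factor in the sample size. The result gives the pairwise design of GL an information-theoretic justification: close pairs can improve the rate polynomially, and larger configurations add almost nothing.

Algorithm 1 uses the noise law and is not intended as a practical method. We do not claim that the tilted loss of [5] attains its rate. Adapting to unknown noise, removing the logarithms and treating dimension one remain open.
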